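# Gaussian mixture likelihoods in the plane have spurious valleys, however many components are fitted

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common remedy for bad local optima in Gaussian mixture models is to learn the weights and fit more components than the data contain. We show that no number of components, chosen as a function of the true number and the dimension, makes the landscape benign. For every $K\ge563$ and every dimension $d\ge2$, we construct a mixture of 563 unit-covariance Gaussians whose infinite-sample likelihood has an arbitrarily bad spurious valley in the $K$-component model. Every continuous path from the bottom of this valley to the true distribution must first lower the likelihood. The condition $d\ge2$ is sharp. On large samples, EM cannot leave the valley, and the collapsed Gibbs sampler has mixing time exponential in the sample size, even when labels are ignored.

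## 1 Introduction

A mixture of $K$ unit-covariance Gaussians in $\mathbb R^d$ has $(d+1)K-1$ free parameters and can represent any mixture of $k\le K$ such Gaussians. Its log-likelihood is not concave, even with infinitely many data. Srebro [1] asked whether bad local maxima exist in this limit, and Jin et al. [2] found them for $K=k\ge3$ with fixed equal weights. The usual response is to free the weights or to take $K$ much larger than $k$, and several theorems support this practice [3–6].

There is reason to expect that it always works. The log-likelihood is concave in the mixing measure, so any imperfect fit can be improved by adding a component [7]. Moreover, when two units coincide, one can be emptied and moved anywhere at constant loss, as Brea et al. [8] showed for neural networks. A local optimum obtained by duplicating components therefore has an exit along a plateau. A *spurious valley* [9], which has no such exit, must keep all $K$ components occupied although the data contain only $k$.

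We ask whether some number $K(k,d)$ of components removes all spurious valleys for every true mixture of $k$ Gaussians. The answer is no, already in the plane. We arrange a bounded number of fitted components so that their residual is best corrected by a uniform distribution on a circle. All remaining components are then needed to approximate that circle.

Our contributions are: (i) A construction that keeps any number of fitted components occupied with a bounded number of true ones. (ii) Arbitrarily bad spurious valleys at every level of overfitting, in every dimension $d\ge2$. (iii) Finite-sample consequences for EM and the Gibbs sampler.

## 2 Related Work

**Local optima of mixture likelihoods.** The examples of [2] have fixed weights. So do the models of Chen et al. [10], who describe the structure of local optima for well-separated data and any number of fitted components. Fukumizu et al. [11] obtain critical points of a larger mixture by duplicating a component of a smaller one.

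**Benefits and limits of overfitting.** Freeing the weights removes bad local optima of EM in a two-component problem [4]. Overfitted variants of EM succeed for a single true Gaussian [5], and for well-separated mixtures with order $k\log k$ randomly initialized components [3, 6]. For neural networks, spurious valleys [9] and disconnected minima [12] exist at every width if the input distribution is designed for that purpose. Zimmermann et al. [13] give a bad local minimum of a ReLU network that persists, as a flat minimum, at all larger widths.

**Sampling mixture posteriors.** Samplers are known to have difficulty moving between relabelings of one mode [14]. Tosh and Dasgupta [15] prove lower bounds for the Gibbs sampler on constructed datasets. Mou et al. [16] prove polynomial mixing of a different sampler for the power posterior of a symmetric two-component model. Ascolani et al. [17] derive an $n^2$ scaling limit for the collapsed Gibbs sampler when its target is the prior.

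To our knowledge, it was open whether sufficient overfitting removes all spurious valleys once the weights are free. In contrast to [9, 12], we have no input distribution to design, and the number of true parameters stays bounded as $K$ grows. Our proof uses the link between likelihood and moment matching at low signal-to-noise ratio [18], the cubature nodes of Morrow and Patterson [19], and the Alexander–Hirschowitz theorem [20].

## 3 Preliminaries

Let $\varphi$ be the standard normal density on $\mathbb R^d$. The space $\Omega_K$ consists of all $\omega=(w,\mu)$ with $w$ in the closed probability simplex and $\mu_1,\dots,\mu_K\in\mathbb R^d$. We write
$$G_\omega=\sum_{l=1}^K w_l\delta_{\mu_l},\qquad p_\omega(x)=\sum_{l=1}^K w_l\varphi(x-\mu_l).$$
The true density $p^*$ has this form with $k\le K$ components and mixing measure $G^*$. Maximizing the infinite-sample likelihood means minimizing
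$$L(\omega)=\int p^*\log(p^*/p_\omega).$$
This loss has minimum zero and is jointly continuous in the fitted and true parameters.

A *spurious valley* is a connected component of a set $\{L<c\}$ on which $\inf L>0$. A *trap* is a compact set $\mathcal N\subset\Omega_K$ of parameters with positive weights such that $\min_{\mathcal N}L$ is positive and is attained only in the interior of $\mathcal N$. Its *barrier* is
$$b=\min_{\partial\mathcal N}L-\min_{\mathcal N}L>0 .$$
Taking $c=\min_{\partial\mathcal N}L$ shows that every trap contains a spurious valley. We will repeatedly use that a trap remains a trap under a sufficiently small uniform perturbation of the loss.

For a finite, compactly supported signed measure $\sigma$ on $\mathbb R^2$ and a multi-index $\alpha$, let $M_\alpha(\sigma)=\int u^\alpha\,\sigma(du)$. The ratio of $\sigma*\varphi$ to $\varphi$ is
$$E_\sigma(x)=\int e^{u\cdot x-|u|^2/2}\,\sigma(du)=\sum_\alpha M_\alpha(\sigma)\frac{H_\alpha(x)}{\alpha!}.\tag{1}$$
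The Hermite polynomials $H_\alpha$ are orthogonal in $L^2(\varphi)$, with squared norm $\alpha!$. In two variables there are 465 monomials of degree at most 29 and 561 of degree at most 32.

## 4 Main results

### 4.1 A method to keep every component occupied

We work in the plane. The fit consists of a *core* of 155 components near the origin and a *ring* of $J$ light components near the unit circle. The core must be locally determined by its low moments, while leaving us free to prescribe slightly higher moments of the truth.

**Lemma 1.** There is a probability measure $\sigma_0=\sum_{i=1}^{155}\beta_i\delta_{v_i}$, with $\beta_i>0$ and $v_i\in(-1,1)^2$, that has the following properties.

(i) The map from $(\beta,v)\in\mathbb R^{465}$ to $(M_\alpha)_{|\alpha|\le29}$ is a local diffeomorphism at $\sigma_0$.

(ii) Every vector sufficiently close to $(M_\alpha(\sigma_0))_{1\le|\alpha|\le32}$ is the moment vector of a probability measure on $[-1,1]^2$ with at most 561 atoms.

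(iii) For an absolute constant $k_1$, statement (ii) also holds with $k_1$ equally weighted atoms, not necessarily distinct.

The proof is in Appendix A.

We next choose the residual that the ring will correct. Let $\lambda$ be the uniform probability measure on the unit circle, so that
$$\int e^{\theta\cdot u}\lambda(du)=\sum_{i\ge0}c_i|\theta|^{2i},\qquad c_i=\frac1{4^i(i!)^2}.$$
Put $h(t)=\sum_{i\ge15}c_it^{i-15}$, and define numbers $\tau_\alpha$ by
$$\sum_\alpha\tau_\alpha\frac{\theta^\alpha}{\alpha!}=|\theta|^{30}\Big(h(1)+h'(1)\big(|\theta|^2-1\big)\Big).$$
They vanish unless $|\alpha|\in\{30,32\}$. For a finite nonnegative measure $\nu$ on the annulus $U=\{1/2\le|u|\le2\}$, let
$$Q(\nu)=\frac12\sum_{|\alpha|\ge30}\frac{(M_\alpha(\nu)-\tau_\alpha)^2}{\alpha!}.$$

**Lemma 2.** For $J\ge100$, the function $(a,u)\mapsto Q\big(\sum_{i=1}^Ja_i\delta_{u_i}\big)$ has a positive minimum on $[0,\infty)^J\times U^J$. Its minimizers form a compact subset of the interior.

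**Proof.** Write
$$\|\sigma\|^2=\sum_{|\alpha|\ge30}\frac{M_\alpha(\sigma)^2}{\alpha!},\qquad W_\nu(\theta)=\sum_{|\alpha|\ge30}(M_\alpha(\nu)-\tau_\alpha)\frac{\theta^\alpha}{\alpha!}.$$
Expanding the square gives
$$Q(\nu')=Q(\nu)+\int W_\nu\,d(\nu'-\nu)+\tfrac12\|\nu'-\nu\|^2.\tag{2}$$
Every term of $h$ is convex on $[0,\infty)$. Hence, with $t=|\theta|^2$,
$$W_\lambda(\theta)=t^{15}\big(h(t)-h(1)-h'(1)(t-1)\big)\ge c_{17}\,t^{15}(t-1)^2.\tag{3}$$
Since $W_\lambda$ vanishes on the unit circle, (2) yields
$$Q(\nu)-Q(\lambda)=\int W_\lambda\,d\nu+\tfrac12\|\nu-\lambda\|^2\ge0.\tag{4}$$

If equality holds in (4), then $\nu$ is supported on the circle and shares with $\lambda$ all moments of degree at least 30. Multiplying monomials by $|u|^{30}=1$ shows that all moments agree. Thus $\lambda$ is the unique minimizer of $Q$ among nonnegative measures on $U$. Also $Q(\lambda)>0$, because $\lambda$ has a nonzero moment of degree 34.

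A bound on $Q(\nu)$ bounds $\int|u|^{30}d\nu$, and hence the mass of $\nu$. The minimizers $(a,u)$ therefore form a nonempty compact set. Fix one, with measure $\nu$. Varying a positive weight shows that $W_\nu=0$ on the support of $\nu$.

First, all weights are positive. If $a_i=0$, we can move $u_i$ anywhere in $U$ at no cost and then increase $a_i$. Minimality forces $W_\nu\ge0$ on $U$. Then (2) gives $Q(\lambda)\ge Q(\nu)$, so $\nu=\lambda$. This is impossible because $\nu$ has finite support.

Second, no atom lies on $\partial U$. The uniform measure $\lambda_J$ on the vertices of a regular $J$-gon in the unit circle has the same moments as $\lambda$ below degree $J$. Using $\sum_{|\alpha|=i}u^{2\alpha}/\alpha!=|u|^{2i}/i!$, we get
$$\|\lambda_J-\lambda\|^2\le4\sum_{i\ge J}\frac1{i!}\le\frac8{J!}.$$
Since $Q(\nu)\le Q(\lambda_J)$, equation (4) implies $\|\nu-\lambda\|^2\le8/J!$. At each atom of $\nu$, Cauchy–Schwarz now gives
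$$W_\lambda(u_i)=W_\lambda(u_i)-W_\nu(u_i)\le e^{|u_i|^2/2}\|\nu-\lambda\|\le e^2\sqrt{8/100!}<10^{-70}.$$
On $\partial U$, however, (3) gives $W_\lambda\ge\frac9{16}\,4^{-32}(17!)^{-2}>10^{-50}$. (q.e.d.)

We now assemble the two mixtures. Let $\eta>0$ be small and put $\varepsilon=\eta^{65/2}$, so that $\eta^{33}\ll\varepsilon\ll\eta^{32}$. Write $\sigma^\eta$ for the image of $\sigma$ under $u\mapsto\eta u$.

*The truth.* By Lemma 1(ii), there is a probability measure $\sigma_*$ on $[-1,1]^2$ with at most 561 atoms and
$$M_\alpha(\sigma_*)=M_\alpha(\sigma_0)+\varepsilon\eta^{-|\alpha|}\tau_\alpha\qquad(|\alpha|\le32).\tag{5}$$
We take $G^*=\sigma_*^\eta$.

*The fit.* Let $y=(y_\alpha)_{1\le|\alpha|\le29}$, set $y_0=0$, and let $\nu=\sum_{i=1}^Ja_i\delta_{u_i}$. We let $(y,a,u)$ range over a fixed bounded open subset $O$ of $\mathbb R^{464}\times(0,\infty)^J\times(\operatorname{int}U)^J$. For small $\eta$, Lemma 1(i) gives a unique 155-atom measure $\sigma$ with parameters near those of $\sigma_0$ and
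$$M_\alpha(\sigma)=M_\alpha(\sigma_0)+\varepsilon\eta^{-|\alpha|}\big(y_\alpha-M_\alpha(\nu)\big)\qquad(|\alpha|\le29).\tag{6}$$
Its parameters differ from those of $\sigma_0$ by $O(\varepsilon\eta^{-29})$. The case $\alpha=0$ of (6) shows that
$$G=\sigma^\eta+\varepsilon\nu$$
is a probability measure. Denote its parameters by $\Phi_\eta(y,a,u)\in\Omega_{155+J}$.

The map $\Phi_\eta$ is continuous. It is injective because $y_\alpha=(M_\alpha(G)-M_\alpha(G^*))/\varepsilon$. Its domain and target both have dimension $464+3J$, so it is a homeomorphism onto an open set. These coordinates therefore account for every direction in which the fit can move.

**Lemma 3.** As $\eta\to0$, uniformly on $O$,
$$\varepsilon^{-2}L\big(\Phi_\eta(y,a,u)\big)\longrightarrow F(y,a,u):=\frac12\sum_{1\le|\alpha|\le29}\frac{y_\alpha^2}{\alpha!}+Q(\nu).$$

**Proof.** All constants below are uniform on $O$. For $|u|\le1$, the degree-32 Taylor polynomial of $u\mapsto e^{u\cdot x-|u|^2/2}$ has error at most $C|u|^{33}e^{2|x|}$. Thus $g_\eta=(E_G-E_{G^*})/\varepsilon$ satisfies
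$$g_\eta=E_\nu+\sum_{|\alpha|\le32}\frac{\eta^{|\alpha|}\big(M_\alpha(\sigma)-M_\alpha(\sigma_*)\big)}{\varepsilon}\,\frac{H_\alpha}{\alpha!}+O\big(\eta^{1/2}e^{2|x|}\big).$$
For $|\alpha|\le29$, the coefficient of $H_\alpha/\alpha!$ in the sum equals $y_\alpha-M_\alpha(\nu)$, by (5) and (6). For $30\le|\alpha|\le32$ it equals $-\tau_\alpha+O(\eta)$, because $M_\alpha(\sigma)-M_\alpha(\sigma_0)=O(\varepsilon\eta^{-29})$. By (1), we obtain $g_\eta=g+O(\eta^{1/2}e^{2|x|})$, where
$$g=\sum_{1\le|\alpha|\le29}y_\alpha\frac{H_\alpha}{\alpha!}+\sum_{|\alpha|\ge30}\big(M_\alpha(\nu)-\tau_\alpha\big)\frac{H_\alpha}{\alpha!}.$$
This function is $E_\nu$ plus a polynomial, so $|g|\le Ce^{2|x|}$. Orthogonality gives $\frac12\int g^2\varphi=F$.

Both mixtures have mass one, so $L=\int\big(E_{G^*}\log(E_{G^*}/E_G)-E_{G^*}+E_G\big)\varphi$. Taylor's formula in the variable $E_G$ turns this into
$$\varepsilon^{-2}L=\int g_\eta^2\left(\int_0^1\frac{(1-t)E_{G^*}}{\big((1-t)E_{G^*}+tE_G\big)^2}\,dt\right)\varphi\,dx.$$
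The measures $G$ and $G^*$ are supported in the disc of radius 2. Hence $E_G$ and $E_{G^*}$ lie between $e^{-2|x|-2}$ and $e^{2|x|}$. Both are $1+O(\eta e^{2|x|})$. The inner integral is therefore $\frac12+O(\eta e^{C|x|})$, and $\varepsilon^{-2}L=F+O(\eta^{1/2})$. (q.e.d.)

### 4.2 Spurious valleys for every number of components

**Proposition 1.** Let $d\ge2$ and $A>0$.

(i) For every $K\ge563$, there is a nonempty open set of true parameters in $\Omega_{563}$ for which the $K$-component loss has a trap on which $L>A$.

(ii) There is an absolute constant $k_0$ such that, for every $K\ge k_0$, such a trap exists for some equally weighted mixture of $k_0$ Gaussians with distinct means.

**Proof.** (i) First, we construct a trap with $K-1$ components in the plane. Take $J=K-156\ge100$. By Lemma 2, $F$ has a positive minimum, and its minimizers form a compact set in the interior of its domain. Let $\mathcal N_0$ be a small compact neighborhood of this set, and choose $O\supset\mathcal N_0$. By Lemma 3, the set $\mathcal N_1=\Phi_\eta(\mathcal N_0)\subset\Omega_{K-1}$ is a trap for small $\eta$. Fix such an $\eta$.

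Second, we make the trap arbitrarily bad by letting the last component cover two distant clusters, as in [2]. For $R,T>0$, take the true and fitted mixing measures
$$\tfrac12G^*+\tfrac14\delta_{(T,R)}+\tfrac14\delta_{(T,-R)}\qquad\text{and}\qquad(1-s)G_\omega+s\,\delta_{(T,0)+m},$$
where $(\omega,s,m)\in\mathcal N_2=\mathcal N_1\times[\frac14,\frac34]\times[-1,1]^2$. Let $q_R$ be the equal mixture of the Gaussians centered at $(0,\pm R)$. As $T\to\infty$, the new loss converges uniformly on $\mathcal N_2$ to
$$\frac12L(\omega)+\frac12\log\frac1{4s(1-s)}+\frac{|m|^2}4+\frac12\int q_R\log\frac{q_R}\varphi.\tag{7}$$

To see this, integrate separately against the two halves of the truth, in coordinates centered at $0$ and at $(T,0)$. In each integral, the distant parts of both densities tend to zero pointwise, uniformly in the parameters. Both log-densities lie between $-C(1+|x|^2)$ and $0$, so dominated convergence applies.

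All minimizers of (7) are interior to $\mathcal N_2$. Since $q_R$ is at least half of either of its Gaussian densities, the last integral is at least $R^2/2-\log2$. Choosing $R$ and then $T$ large gives a trap with $K$ components and loss above $A$. The truth has at most 563 components.

Third, for $d>2$, we embed the true means in the first two coordinates. Give the fitted means additional coordinates $m_l\in[-1,1]^{d-2}$. By the chain rule for relative entropy, the loss is at least that of the planar marginal. Equality holds exactly when, under the fit, the additional coordinates are standard normal given the first two. Their mean squared norm is $d-2+\sum_lw_l|m_l|^2$, so equality holds exactly when all $m_l=0$. Hence $\mathcal N_2\times[-1,1]^{K(d-2)}$ is a trap.

Finally, regard the truth as a point of $\Omega_{563}$, duplicating components if necessary. By joint continuity, the trap persists on a neighborhood of that point.

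(ii) Use Lemma 1(iii) in (5). All true weights are then multiples of $1/(4k_1)$. Let $k_0\ge563$ be a fixed multiple of $4k_1$. Split the truth into $k_0$ equally weighted components and perturb the means slightly to make them distinct. (q.e.d.)

### 4.3 Characterization of spurious valleys

Three properties, all obtained by known arguments, show which features of Proposition 1 are unavoidable.

(i) In every spurious valley the loss attains its infimum, and each minimizer has $K$ distinct means with positive weights.

(ii) If $d=1$ and $K\ge k$, there is no spurious valley.

(iii) Suppose that $K>k$ and that the means of $G^*$ and $G_\omega$ have norm at most $R$. Then a path joins $\omega$ to a global minimum with loss at most $L(\omega)+C(R,d)\,k/K$.

Property (i) uses the emptying move of [8]. Property (ii) is a classical sign-change argument (see [21]), and (iii) is a deletion argument as in [12, 22].

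**Proof.** (i) Let $V$ be a component of $\{L<c\}$ with infimum $\ell>0$. It is open in $\Omega_K$. Take a minimizing sequence in which the weights converge and each mean either converges or tends to infinity. Let $q_j$ be the unnormalized density formed by the convergent components, and let $q$ be its limit.

Fatou's lemma gives $\int p^*\log(p^*/q)\le\ell$, so $q\ne0$. Dominated convergence then gives $\lim_j\int p^*\log(p^*/q_j)\le\ell<c$. Transfer the weights of the divergent components to a convergent one, and move the emptied components to the origin. The density stays above $q_j$, so for large $j$ this path stays in $V$. We obtain a bounded minimizing sequence, whose limit points lie in $V$.

Suppose that a minimizer, with density $p$, has a zero weight or two equal means. We can then empty a component and move it to any $\theta$ without changing $p$. Giving it a small weight cannot lower the loss, so $\int\varphi(x-\theta)\,p^*/p\le1$. Integrating against $G^*(d\theta)$ gives $\int(p^*-p)^2/p\le0$, which contradicts $\ell>0$.

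(ii) Take a minimizer as in (i). Stationarity says that $g=p^*/p-1$ is orthogonal in $L^2(\varphi)$ to
$$e^{\mu_1x},\ xe^{\mu_1x},\ \dots,\ e^{\mu_Kx},\ xe^{\mu_Kx}.$$
A nonzero function $\sum_jP_j(x)e^{t_jx}$ with $\deg P_j<r_j$ has at most $\sum_jr_j-1$ real zeros, counted with multiplicity [23, Part V]. Hence $g$ has $s\le K+k-1\le2K-1$ sign changes. Some nonzero combination $v$ of the first $s+1$ listed functions vanishes at these points. By the same bound, they are simple zeros of $v$ and there are no others. Thus $vg$ has one sign, which contradicts $\int vg\varphi=0$.

(iii) Write $p_\omega=(1-s)p'+sp''$, where $p''$ is formed by the $k$ lightest components and $s\le k/K$. Replacing $p_\omega$ by $p'$ raises the loss by at most
$$s\int p^*\frac{p''}{p'}\le s\int p^*e^{2R|x|+R^2/2}.$$
By convexity in the weights, this bound holds along the segment between them. Move the emptied components to the true means and interpolate the weights linearly to the truth. (q.e.d.)

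## 5 Finite-sample results

Let $x_1,\dots,x_n$ be independent draws from $p^*$. We consider EM with free weights and means, and the collapsed Gibbs sampler.

For the latter, give the weights a symmetric Dirichlet prior. Give the means independent, identical priors with a positive continuous density, for example a Gaussian. Let $\pi$ be the posterior law of the allocations $z\in\{1,\dots,K\}^n$. One step of the sampler picks a uniform index $i$ and redraws $z_i$ from $\pi(z_i\mid z_{-i})$. This commutes with relabeling, so it induces a Markov chain on unlabeled partitions. The mixing time is the number of steps needed, from the worst start, to come within total variation $1/4$ of stationarity.

**Proposition 2.** Fix $K$, a truth and a trap from Proposition 1. There are a nonempty open set $B\subset\Omega_K$ and $c>0$ such that, with probability tending to one as $n\to\infty$:

(i) Every iterate of EM started in $B$ has population loss above $A$.

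(ii) The collapsed Gibbs sampler has mixing time at least $e^{cn}$, both on allocations and on unlabeled partitions.

The proof is in Appendix B. Slow mixing here requires neither misspecification nor label switching.

## 6 Discussion

On the line, learning the weights removes all spurious valleys without any extra component. In the plane, no function of the true number of components is enough. The difference enters through Lemma 1. On the line, $N$ atoms are locally determined by their moments up to degree $2N-1$, and their moment of degree $2N$ is then as small as it can be. In the plane, a locally determined configuration can leave several further degrees open to perturbations of either sign.

Our true mixture depends on $K$, most of its means are close together, and the barrier is small. The constant in Proposition 2 is accordingly small. Property (iii) shows that barriers must vanish as $K$ grows when the means stay bounded. It remains open whether one fixed finite mixture can have spurious valleys for infinitely many $K$, and whether Proposition 1 extends to well-separated mixtures with balanced weights.

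## A Proof of Lemma 1

We start from the 153 Morrow–Patterson nodes [19]
$$\Big(\cos\frac{\pi i}{18},\ \cos\frac{\pi j}{19}\Big),\qquad1\le i\le17,\quad1\le j\le18,\quad i+j\text{ even}.$$
We claim that a polynomial $P$ of degree at most 32 that is nonnegative on $[-1,1]^2$ and vanishes at these nodes is zero.

The function $T(s,t)=P(\cos s,\cos t)\sin^2s\,\sin^2t$ is nonnegative. It vanishes on the subgroup
$$\Lambda=\{(\pi i/18,\ \pi j/19):i,j\in\mathbb Z,\ i+j\text{ even}\}$$
of the torus. Its Fourier frequencies $(p,q)$ satisfy $|p|,|q|\le34$ and $|p|+|q|\le36$. A character is trivial on $\Lambda$ exactly when $p/18$ and $q/19$ are integers with even sum. In the given range this forces $p=q=0$. The mean of $T$ over the torus therefore equals its mean over $\Lambda$, which is zero. Hence $P=0$.

Let $\mathcal C\subset\mathbb R^{560}$ be the convex hull of the vectors $(u^\alpha)_{1\le|\alpha|\le32}$ for $u\in[-1,1]^2$. Add two further nodes in the open square, and give all 155 nodes equal weight. The resulting moment vector is interior to $\mathcal C$. Otherwise, a supporting hyperplane would give a nonzero polynomial of the kind just excluded. The vector remains interior under small perturbations of the nodes.

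(i) The Alexander–Hirschowitz theorem [20] states, in the plane and for $r\ge5$, that the polynomials of degree at most $r$ vanishing with their gradients at $N$ generic complex points form a space of dimension $\max\{0,\binom{r+2}2-3N\}$. For $r=29$ and $N=155$ this dimension is zero.

The left kernel of the Jacobian in (i) consists of exactly these polynomials. Its determinant is thus a nonzero polynomial in the nodes, and it is nonzero after an arbitrarily small real perturbation. Let $\sigma_0$ be the perturbed measure and $m\in\operatorname{int}\mathcal C$ its moment vector.

(ii) Apply Carathéodory's theorem to the points of $\mathcal C$ near $m$.

(iii) The partial derivatives of $u\mapsto(u^\alpha)_{1\le|\alpha|\le32}$ at points of the open square span $\mathbb R^{560}$, since only constant polynomials have zero gradient. The moment map of 560 equally weighted atoms is therefore a submersion somewhere. Its image contains a ball $B(m_1,\rho)$.

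For a small rational $s>0$, we have $(m-sm_1)/(1-s)\in\mathcal C$. Approximate this vector within $s\rho/2$ by the moment vector $m_2$ of a finitely supported probability measure on the square with rational weights. Then $sB(m_1,\rho)+(1-s)m_2$ contains a neighborhood of $m$. The weights of the corresponding measures have a common denominator $k_1$. (q.e.d.)

## B Proof of Proposition 2

Replace the trap by the union $\mathcal N$ of its relabelings, which is again a trap. Let $\bar\omega$ be a minimizer, $\ell=L(\bar\omega)$, and $b$ the barrier. Define
$$L_n(\omega)=\frac1n\sum_i\log\frac{p^*(x_i)}{p_\omega(x_i)},\qquad\psi_l(x;\omega)=\frac{w_l\varphi(x-\mu_l)}{p_\omega(x)}.$$
By the uniform law of large numbers, $L_n$ and the sample averages of $\psi_l$ and $x\psi_l$ converge almost surely to their expectations, uniformly on compact sets of $\omega$. Almost surely, also $\sum_i|x_i|^2=O(n)$ and $\max_{i\le n}|x_i|=o(n)$. We fix such a data sequence and take $n$ large.

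(i) EM maps $\omega$ to the maximizer of the concave function
$$\omega'\mapsto\sum_{i,l}\psi_l(x_i;\omega)\log\big(w'_l\varphi(x_i-\mu'_l)\big).$$
On the segment from $\omega$ to its update, this function is at least its initial value. Jensen's inequality then gives $L_n\le L_n(\omega)$ on the segment.

Let $B=\{\omega\in\operatorname{int}\mathcal N:L(\omega)<\ell+b/2\}$. For large $n$ we have $\sup_BL_n<\min_{\partial\mathcal N}L_n$. No segment of a run started in $B$ can meet $\partial\mathcal N$, so the run stays in $\mathcal N$.

(ii) The parameter posterior is $P(d\omega)=Z^{-1}e^{-nL_n(\omega)}\Pi(d\omega)$, where $\Pi$ is the prior. For an allocation with no empty cluster, let $\hat\omega(z)=(\hat w,\hat\mu)$ collect the cluster frequencies and means. Put
$$S=\{z:\hat\omega(z)\in\mathcal N\}.$$
This set is invariant under relabeling. Choose $\rho>0$ so that $L\ge\ell+3b/4$ within distance $2\rho$ of $\partial\mathcal N$, and $L\ge3\ell/4$ within distance $\rho$ of $\mathcal N$.

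*Upper bounds.* Given $z\in S$, the parameter has density with respect to $\Pi$ proportional to
$$\exp\Big(-n\sum_l\hat w_l\Big[\log\frac{\hat w_l}{w_l}+\frac12|\mu_l-\hat\mu_l|^2\Big]\Big).$$
The sum is at least $c|\omega-\hat\omega|^2$ by Pinsker's inequality, and at most $C|\omega-\hat\omega|^2$ near $\hat\omega$. These bounds are uniform over $\mathcal N$. Balls of any fixed radius centered in $\mathcal N$ have prior mass bounded below. Hence $|\omega-\hat\omega(z)|\le\rho$ with conditional probability at least $1/2$.

From a state in $S$, one update changes $\hat\omega$ by at most $C(1+\max_i|x_i|)/n\le\rho$. Let $\partial S$ be the set of states in $S$ from which one update can leave $S$. For these states, $\hat\omega$ is within $\rho$ of $\partial\mathcal N$. It follows that
$$\pi(\partial S)\le2Z^{-1}e^{-n(\ell+2b/3)},\qquad\pi(S)\le2Z^{-1}e^{-n\ell/2}.$$
The prior has full support and $L$ vanishes somewhere, so $Z\ge ce^{-n\ell/4}$. Thus $\pi(S)\le1/2$.

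*Lower bound.* Given $\omega$, the allocations are independent with probabilities $\psi_l(x_i;\omega)$. The statistics $\hat w_l$ and $\hat w_l\hat\mu_l$ have conditional variances $O(1/n)$. Their conditional means converge, uniformly on $\mathcal N$, to $\int\psi_lp^*$ and $\int x\psi_lp^*$. At $\bar\omega$, stationarity of $L$ makes these limits equal to $\bar w_l$ and $\bar w_l\bar\mu_l$.

For all $\omega$ in a sufficiently small fixed ball around $\bar\omega$, Chebyshev's inequality therefore gives $z\in S$ with conditional probability at least $1/2$. Shrinking the ball so that $L\le\ell+b/4$ on it, we obtain
$$\pi(S)\ge cZ^{-1}e^{-n(\ell+b/3)}.$$

For a set with $\pi(S)\le1/2$, the bottleneck inequality [24, Section 7.2] bounds the mixing time below by $\pi(S)/(4\pi(\partial S))$. This is at least a constant times $e^{nb/3}$. Since $S$ is invariant under relabeling, the same bound holds for partitions. (q.e.d.)
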